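# Characterization of the Tanner Graphs on Which Sum-Product Decoding Converges Globally

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shibuya proved that the condition of Mooij and Kappen certifies convergence of binary sum-product decoding only when the Tanner graph has no cycle. This paper characterizes convergence itself, under parallel updates, for parity check matrices over any finite field $\mathbb F_q$ with all row weights at least two. We show that the messages converge for all positive likelihoods, to a limit independent of the positive initial messages, if and only if the following holds. No cycle has only check nodes of degree two, every variable node of the 2-core has degree two in the 2-core, and, if $q\ge3$, so does every check node of the 2-core. When this condition fails, some likelihoods have several positive fixed points. Moreover, on some finite cover and for some likelihoods, the decoder started from uniform messages changes its decision infinitely often.

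***key words:*** *convergence of sum-product decoding, Tanner graph, cycle codes, non-binary LDPC codes, graph covers*

## 1. Introduction

On a graph with cycles, the sum-product algorithm may oscillate, and its limit may depend on the initial messages. Mooij and Kappen [1] excluded both possibilities under a spectral condition $\rho(A)<1$. Shibuya [2] showed that, for binary decoding, this condition holds exactly when the Tanner graph has no cycle. His theorem determines the reach of one sufficient condition. It does not say on which graphs the decoder actually converges.

Several special cases are known. Convergence on a single cycle with positive transfer matrices is due to Weiss [3] and to Aji, Horn and McEliece [4]. Pfister and Vontobel [5] gave a global convergence theorem for binary cycle codes, in which every variable node has degree two. Brevik and O'Sullivan [6] analyzed binary graphs in which every check node has degree two. Vontobel [7] showed that the Bethe entropy of regular LDPC codes from ensembles with linear minimum distance is not concave. There are also characterizations of the graphs on which the Bethe free energy is convex [8], and of the signed graphs on which every binary pairwise model has a unique fixed point [9]; see [10] for recent work. These characterizations let the interactions vary, whereas in decoding the parity checks are fixed and only the likelihoods vary.

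In this paper we give a necessary and sufficient condition for convergence for all positive likelihoods, irrespective of the positive initial messages. It applies over every finite field to every Tanner graph with check degrees at least two, and it can be tested in linear time. The same condition governs uniqueness of positive fixed points, continuity of the decoder's limit, and convergence from uniform messages on all finite covers. The main new part is necessity, including the difference between $q=2$ and $q\ge3$. The sufficiency part builds on [3]–[5].

Section 2 reviews the decoder and Shibuya's theorem. Section 3 states and proves the main theorem. Section 4 gives its spectral form and applies it to LDPC codes, and Sect. 5 concludes.

## 2. Sum-Product Decoding and Mooij's Condition

### 2.1 Sum-Product Decoding

Let $H=[h_{\mu i}]$ be a parity check matrix over $\mathbb F_q$. Its Tanner graph $G$ joins check node $\mu$ to variable node $i$ when $h_{\mu i}\ne0$. Let $I_\mu$ and $N_i$ be the sets of neighbors of $\mu$ and $i$. As in [2], we assume throughout that $|I_\mu|\ge2$ for all $\mu$.

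The input is a family $w=(w_i)$ of *likelihoods* $w_i:\mathbb F_q\to(0,\infty)$. Messages are probability vectors on $\mathbb F_q$. One iteration updates all messages $m_{\mu\to i}$ in parallel by

$$
m_{j\to\mu}(x_j)\propto w_j(x_j)\prod_{\nu\in N_j\setminus\{\mu\}}m_{\nu\to j}(x_j),\qquad
\tilde m_{\mu\to i}(x_i)\propto\sum\ \prod_{j\in I_\mu\setminus\{i\}}m_{j\to\mu}(x_j). \tag{1}
$$

The sum runs over the $(x_j)_{j\in I_\mu\setminus\{i\}}$ with $\sum_{j\in I_\mu}h_{\mu j}x_j=0$. The *decision* at $i$ is a symbol maximizing the belief $w_i\prod_{\mu\in N_i}m_{\mu\to i}$.

Initial messages are always positive, but limits may have zero entries. The *standard decoder* starts from uniform messages.

A map from a Tanner graph to $G$ that preserves node types and edge coefficients is an *immersion* if it is injective on the edges at each node. It is a *cover* if it is onto, and bijective on the edges at each node.

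### 2.2 Mooij's Condition and Shibuya's Theorem

Define a matrix indexed by the edges of $G$ by

$$
A_{\mu\to i,\nu\to j}:=1_{I_\mu\setminus\{i\}}(j)\,1_{N_j\setminus\{\mu\}}(\nu). \tag{2}
$$

The matrix of [1] is obtained by multiplying these entries by interaction strengths $N(\psi^\mu,i,j)$. Shibuya showed that all the strengths equal 1 for binary parity checks. The condition of [1] thus becomes $\rho(A)<1$, where $\rho$ denotes the spectral radius.

**Theorem 1** [2, Theorem 2 and Corollary 2]: $\rho(A)<1$ if and only if $G$ has no cycle.

The *core* (2-core) $K$ of $G$ is what remains after nodes of degree at most one are deleted repeatedly. Let $d_i$ and $k_\mu$ denote degrees in $K$, and let $A_K$ be the matrix (2) of $K$. A check node of $K$ is *closed* if $k_\mu=|I_\mu|$, and *open* otherwise. A cycle is *rigid* if $|I_\mu|=2$ for all its check nodes.

**Proposition 1** [11]: If $K$ is connected and is not a cycle, then any two directed edges of $K$ are joined by a non-backtracking walk. In particular, $A_K$ is irreducible.

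We use the Perron–Frobenius theorem in the following form. The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. It exceeds the smallest row sum unless all row sums are equal. The indices split into cyclic classes, and two indices are joined by walks of every sufficiently large length compatible with their classes.

## 3. Characterization of Convergence

**Theorem 2:** Let $H$ be a matrix over $\mathbb F_q$ with all row weights at least two. The following are equivalent, where $w$ ranges over all positive likelihoods.

- **(a)** For every $w$, the messages converge from all positive initial messages, and the limit does not depend on them.
- **(b)** For every $w$, there is at most one positive fixed point.
- **(c)** For every $w$, the messages of the standard decoder converge, and their limit is continuous in $w$.
- **(d)** For every finite cover of $G$ and every $w$ on that cover, the messages of the standard decoder converge.
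- **(e)** $G$ has no rigid cycle, $d_i=2$ for every variable node of $K$, and, if $q\ge3$, $k_\mu=2$ for every check node of $K$.

If (e) fails, then on some finite cover and for some $w$, a decision of the standard decoder changes infinitely often.

Clearly (a) implies (b). In Sect. 3.2 we show that (e) implies (a), (c) and (d). In Sects. 3.3 and 3.4 we show that (b), (c) and (d) all fail when (e) fails.

### 3.1 Preliminary Observations

Components of $G$ evolve independently, and uniform messages are a fixed point for uniform likelihoods. Hence we may assume that $G$ is connected. On a tree, the messages reach their final values after finitely many iterations. These values are positive, continuous in $w$ and independent of the initial messages. Finite covers of a tree are forests, so (a)–(e) all hold for trees. We therefore assume $K\neq\emptyset$; then $K$ is connected.

**Reduction to the core.** The rest of $G$ consists of trees attached to $K$. Their inward messages also reach final values with the three properties just listed. From then on, the messages on $K$ follow the sum-product algorithm on $K$, with modified positive likelihoods and with factors $\psi_\mu$. The factor $\psi_\mu$ is the parity check if $\mu$ is closed, and is strictly positive if $\mu$ is open.

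Outward messages are obtained from earlier messages on $K$ by finitely many updates. These updates are continuous wherever no normalizing constant vanishes. In particular, they are continuous at positive messages and at the point masses of a codeword of $K$. Only such limits will occur in Sect. 3.2, so it suffices there to prove convergence and continuity on $K$. Also, every positive fixed point on $K$ extends to one on $G$.

**Symmetric messages.** Call a positive function $m$ on $\mathbb F_q$ *symmetric with ratio $r$* if $m(a)/m(0)=r$ for all $a\ne0$. Put

$$
\tau(r):=\frac{1-r}{1+(q-1)r},
$$

so that $\tau\circ\tau$ is the identity. A symmetric probability vector equals $\tau(r)\delta_0+(1-\tau(r))U$, where $\delta_0$ is the point mass at 0 and $U$ is uniform. It is invariant under multiplication of the symbols by a nonzero constant.

Hence (1) preserves symmetry when the likelihoods are symmetric, whatever the coefficients of $H$ are. Variable nodes multiply the ratios $r$, and check nodes multiply the values $\tau(r)$.

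### 3.2 Sufficiency

The first lemma is the argument of [3], [4].

**Lemma 1:** If $K$ is a cycle that is not rigid, then (a) and (c) hold.

(proof) One trip around $K$ multiplies a message by a product of positive diagonal matrices, permutation matrices from closed checks, and positive matrices from open checks. Some check is open, so the product is positive. The normalized message therefore converges to the Perron vector of this product, which is continuous in $w$. ∎

When $G=K$, the convergence in the next lemma and the threshold in its Step 3 go back to Pfister and Vontobel [5]. We give a full proof, since we need open checks, arbitrary initial messages and continuity.

**Lemma 2:** Let $q=2$, let (e) hold, and suppose that $K$ is not a cycle. Then (a) and (c) hold.

(proof) We work on $K$, and write $w_i$ for the modified likelihoods.

*Step 1: A positive fixed point attracts every orbit.* Let $F$ be the update in the coordinates $\log(m(0)/m(1))$. A check combines its inputs by the operation
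$$(\ell,\ell')\mapsto2\operatorname{artanh}\big(\tanh(\ell/2)\tanh(\ell'/2)\big).$$
With $a=|\tanh(\ell/2)|$ and $a'=|\tanh(\ell'/2)|$, the absolute values of its two partial derivatives sum to $(a+a')/(1+aa')<1$.

Since all $d_i=2$, row $\mu\to i$ of the Jacobian $F'$ has absolute sum less than 1 if $|I_\mu|\ge3$. If $|I_\mu|=2$, the row has a single nonzero entry, equal to 1. Let $T$ be the number of edges of $K$. As there is no rigid cycle, following these entries leads to a row of the first kind in fewer than $T$ steps. Thus $\|(F^T)'\|_\infty<1$ at every point.

Suppose that $F$ has a fixed point. Every closed $\ell_\infty$-ball around it is invariant, and $F^T$ is a contraction on the ball by compactness. So all orbits converge to the fixed point. Moreover, $I-F'$ is invertible there. By the implicit function theorem, the fixed point persists and moves continuously when $w$ is perturbed.

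*Step 2: A dichotomy.* Consider families $b$ consisting of distributions $b_\mu$ on the support of $\psi_\mu$ and distributions $b_i$ on $\mathbb F_2$, such that $b_i$ is the marginal of both neighboring $b_\mu$. On this compact set, let $b$ maximize the negative Bethe free energy [12]

$$
\Phi(b)=\sum_\mu\big(\operatorname{Ent}(b_\mu)+\langle b_\mu,\log\psi_\mu\rangle\big)-\sum_i\big(\operatorname{Ent}(b_i)-\langle b_i,\log w_i\rangle\big),
$$

where Ent is the Shannon entropy. Call $i$ *frozen* if $b_i$ is a point mass, and let $n_\mu$ be the number of frozen neighbors of $\mu$.

Perturb $b$ by random flips, which are mutually exclusive at each node. At a closed check, flip each pair of coordinates with probability $\varepsilon/(k_\mu-1)$. At an open check or a variable node, flip each single coordinate with probability $\varepsilon$. Every coordinate is flipped with total probability $\varepsilon$, so the marginals remain consistent.

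Let $\varepsilon\gamma_\mu$ be the mass moved outside the support of $b_\mu$. Each frozen node has two neighbors, so $\Phi$ changes by

$$
\varepsilon\log(1/\varepsilon)\sum_\mu\Big(\gamma_\mu-\frac{n_\mu}2\Big)+O(\varepsilon).
$$

Flipping a frozen coordinate leaves the support. Hence $\gamma_\mu\ge n_\mu$ at an open check, and at a closed check

$$
\gamma_\mu\ge\frac{\binom{n_\mu}2+n_\mu(k_\mu-n_\mu)}{k_\mu-1}=\frac{n_\mu}2+\frac{n_\mu(k_\mu-n_\mu)}{2(k_\mu-1)}.
$$

Maximality forces $\gamma_\mu=n_\mu/2$ for every $\mu$. Thus a check with a frozen neighbor is closed, and all its neighbors are frozen. By connectivity, either no node is frozen, or all checks are closed and $b$ is concentrated on a codeword.

In the first case all $\gamma_\mu$ vanish. The support of $b_\mu$ is then invariant under the flips, so it is the whole support of $\psi_\mu$. As in [12], Lagrange multipliers give positive functions $m_{i\to\mu}$ with
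$$b_\mu\propto\psi_\mu\prod_i m_{i\to\mu},\qquad b_i\propto m_{i\to\mu}m_{i\to\nu}/w_i,$$
where $\mu,\nu$ are the two neighbors of $i$. Let $m_{\mu\to i}$ be the check outputs for these inputs. Consistency gives $b_i\propto m_{i\to\mu}m_{\mu\to i}$, and hence $m_{i\to\nu}\propto w_im_{\mu\to i}$. This is a positive fixed point, and Step 1 applies.

It remains to treat the second case. After translating the symbols, we may assume that the codeword is zero.

*Step 3: A spectral bound.* Put $\omega_j=w_j(1)/w_j(0)$ and $M_{\mu\to i,\nu\to j}=\omega_j(A_K)_{\mu\to i,\nu\to j}$. We claim that $\varrho:=\rho(M)\le1$.

Let $u>0$ satisfy $Mu=\varrho u$. For $i$ with neighbors $\mu,\nu$, set
$$z_{i\mu}=\omega_iu_{\nu\to i},\qquad \pi_i=\varrho\,\omega_iu_{\mu\to i}u_{\nu\to i}.$$
Then $z_{i\mu}\sum_{j\ne i}z_{j\mu}=\pi_i$ and $z_{i\mu}z_{i\nu}=\omega_i\pi_i/\varrho$.

At each check $\mu$ and for each pair $\{i,j\}$ of its neighbors, move mass $\varepsilon z_{i\mu}z_{j\mu}$ from the zero word to the word with support $\{i,j\}$. The marginals $b_i(1)=\varepsilon\pi_i$ are consistent. The terms in $\varepsilon\log\varepsilon$ cancel, and $\Phi$ changes by

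$$
\varepsilon\sum_i\pi_i\log\frac{\omega_i\pi_i}{z_{i\mu}z_{i\nu}}+O(\varepsilon^2)=\varepsilon\log\varrho\sum_i\pi_i+O(\varepsilon^2).
$$

Maximality proves the claim.

*Step 4: Convergence to the codeword.* Let $R$ be the update in the coordinates $r=m(1)/m(0)$. A check combines ratios by $(r,r')\mapsto(r+r')/(1+rr')$. Thus $R$ extends continuously to all $r\ge0$, and $R(r)\le Mr$. The two sides have the same support, and the inequality is strict in every row with two positive inputs.

Let $V(r)$ be the inner product of $r$ with a positive left Perron vector of $M$. Then $V(R(r))\le V(r)$. Every orbit is therefore bounded, and $V(R^t(r))$ is constant in $t$ if $r$ is a limit point of an orbit.

Suppose that such a limit point $r$ is nonzero. Then each cyclic class of $M$ lies in the support of $R^t(r)$ for some $t$. The inputs of a row belong to one class, and some row has two inputs because $K$ is not a cycle. So $V$ decreases strictly at some step, a contradiction. Hence all orbits converge to 0.

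This completes the proof of (a) for every $w$. For continuity at the present $w$, fix $\delta>0$ and put $D=\{r\ge0:V(r)\le\delta\}$. By Dini's theorem, $V\circ R^t\le\delta/2$ on $D$ for some $t$. For all nearby likelihoods, the $t$-th iterate therefore maps $D$ into itself, so the corresponding limit lies in $D$. Since $\delta$ is arbitrary, (c) follows. ∎

Lemmas 1 and 2 show that (e) implies (a) and (c). The core of a finite cover is the preimage of $K$, and the image of a rigid cycle contains a rigid cycle. Hence (e) passes to finite covers, and (d) follows as well.

### 3.3 Necessity for Uniqueness and Continuity

**Lemma 3:** If $G$ has a rigid cycle, then (b) and (c) fail.

(proof) Take uniform likelihoods. Give ratio $r$ to the messages running around the cycle in one direction, ratio $1/r$ to those in the other direction, and ratio 1 to all others. This is a positive fixed point for every $r>0$, so (b) fails.

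Next let all likelihoods be symmetric with ratio $\omega\le1$. In the standard decoder all ratios stay at most 1, and those on the cycle are at most $\omega^t$ at time $t$. The messages on the cycle thus tend to $\delta_0$ if $\omega<1$, but stay uniform if $\omega=1$. So (c) fails. ∎

In the remaining case we follow a curve of fixed points on which all beliefs on $K$ are equal. For regular binary codes, this is the diagonal studied in [7]. The use of fixed point indices for the sum-product algorithm is due to Watanabe and Fukumizu [13].

**Lemma 4:** If $G$ has no rigid cycle and (e) fails, then (b) and (c) fail.

(proof) Here $K$ is not a cycle, so $A_K$ is irreducible. All likelihoods and messages below are symmetric, and $0^0:=1$.

*Step 1: A family of likelihoods.* Let $p=(\lambda,\sigma)$, where $\lambda_i\in\mathbb R$ for each variable node of $K$, and $-1/(q-1)<\sigma<1$. Working inward from the leaves, choose the likelihoods so that each variable node outside $K$ finally sends ratio $\tau(\sigma)$ toward $K$. Choose those on $K$ so that the modified likelihoods have ratios $\exp\lambda_i$. The resulting $w$ is continuous in $p$ and uniform at $p=0$.

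Put $\theta_\mu=\sigma^{|I_\mu|-k_\mu}$. In terms of the log-ratios $\xi$, the update on $K$ is

$$
F_{\mu\to i}(\xi;p)=\log\tau\Big(\theta_\mu\prod_{j\ne i}\tau\Big(\exp\Big(\lambda_j+\sum_{\nu\ne\mu}\xi_{\nu\to j}\Big)\Big)\Big), \tag{3}
$$

where $j$ and $\nu$ range over the neighbors in $K$ of $\mu$ and $j$, respectively.

*Step 2: Explicit fixed points.* For $\sigma\in[0,1]$, put $f_\mu(z)=\tau(\theta_\mu\tau(z)^{k_\mu-1})$. The function $zf_\mu(z)$ increases strictly from 0 to 1 on $[0,1]$. For $\beta\in(0,1]$, let $z_\mu$ solve $z_\mu f_\mu(z_\mu)=\beta$. It is continuous in $(\beta,\sigma)$. Set

$$
\xi_{\mu\to i}=\log f_\mu(z_\mu),\qquad\lambda_i=\log\beta-\sum_\mu\xi_{\mu\to i}. \tag{4}
$$

Every input of $\mu$ from $K$ then has ratio $z_\mu$, so (4) is a fixed point of (3). The Jacobian $J$ at this point is obtained by multiplying row $\mu\to i$ of $A_K$ by

$$
\kappa_\mu=\frac{1-u}{1-yu}\cdot\frac{y+(q-1)yu}{1+(q-1)yu},\qquad u=\tau(z_\mu),\quad y=\theta_\mu u^{k_\mu-2}. \tag{5}
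$$

For $\sigma<1$ we have $0\le\kappa_\mu\le1$, with $\kappa_\mu=1$ exactly when $|I_\mu|=2$. Also, $\kappa_\mu>0$ whenever $\sigma>0$ and $\beta<1$.

*Step 3: An unstable fixed point.* Put $\sigma=1$ and let $\beta\to0$, so that $z_\mu\to0$. The expansion $f_\mu(z)=(k_\mu-1)z+(q-2)\binom{k_\mu-1}2z^2+O(z^3)$ gives

$$
(k_\mu-1)\kappa_\mu=\frac{z_\mu f_\mu'(z_\mu)}{f_\mu(z_\mu)}=1+\frac{(q-2)(k_\mu-2)}2z_\mu+O(z_\mu^2). \tag{6}
$$

This quantity is exactly 1 if $k_\mu=2$. The sum of row $\mu\to i$ of $J$ is (6) times the average of $d_j-1$ over the neighbors $j\ne i$ of $\mu$ in $K$.

If some $d_j\ge3$, then $J$ tends to an irreducible matrix whose row sums are all at least 1 and are not all 1. Otherwise $q\ge3$ and some $k_\mu\ge3$, and by (6) the matrix $J$ itself has this property for small $\beta$. In both cases $\rho(J)>1$ for some $\beta_1\in(0,1)$. By continuity, this remains true when $\sigma=1$ is replaced by some $\sigma_1\in(0,1)$.

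*Step 4: Failure of (b).* For $s\in[0,1]$, take $\beta=1-s(1-\beta_1)$ and $\sigma=s\sigma_1$. Write $p(s)$, $\xi(s)$ and $J(s)$ for the resulting objects. At $s=0$ we have $p=0$ and $\xi=0$, and $\kappa_\mu=0$ unless $|I_\mu|=2$. Since there is no rigid cycle, $J(0)$ is nilpotent and $\det(I-J(0))=1$.

Let $s_0\in(0,1)$ be the largest $s$ with $\rho(J(s))=1$. Since $J(s_0)$ is irreducible, its eigenvalue 1 is simple. For $s_1$ slightly larger than $s_0$, the only eigenvalue of $J(s_1)$ in $[1,\infty)$ is therefore the simple eigenvalue $\rho(J(s_1))>1$. Hence $\det(I-J(s_1))<0$.

For every sufficiently small $\delta>0$, the map $\xi\mapsto\xi-F(\xi;p(s))$ on the ball of radius $\delta$ around $\xi(s)$ has Brouwer degree $+1$ at $s=0$ and $-1$ at $s=s_1$. Homotopy invariance of the degree now gives the following statement.

(∗) For every sufficiently small $\delta>0$, there is $s_\delta\in[0,s_1]$ such that $F(\cdot\,;p(s_\delta))$ has a fixed point at distance exactly $\delta$ from $\xi(s_\delta)$.

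In particular, (b) fails.

*Step 5: Failure of (c).* Let $\mathcal M=\{(p,\xi):F(\xi;p)=\xi\}$. We first show that, near each $(p(s),\xi(s))$, the set $\mathcal M$ is a manifold of the same dimension as the parameter space. It suffices to show that the differential of $F-\xi$ is onto.

Use $\Lambda_j=\lambda_j+\sum_\nu\xi_{\nu\to j}$ as coordinates in place of $\lambda_j$. With $\sigma$ fixed, component $\mu\to i$ of the differential is
$$\kappa_\mu\sum_{j\ne i}(d\Lambda_j-d\xi_{\mu\to j})-d\xi_{\mu\to i}.$$
A vector $\eta$ orthogonal to its range satisfies

$$
\eta_{\mu j}+\kappa_\mu\sum_{i\ne j}\eta_{\mu i}=0\ \text{ for each edge }(\mu,j),\qquad\sum_\mu\eta_{\mu j}=0\ \text{ for each }j.
$$

The first equations force $\eta=0$ at every check with $\kappa_\mu<1$. At the other checks $|I_\mu|=2$ and $\eta_{\mu i}=-\eta_{\mu j}$. Together with the second equations, this shows that no node meets exactly one edge of the support of $\eta$. A nonempty support would thus contain a rigid cycle. So $\eta=0$, as required.

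Now suppose that (c) holds. On the open set of parameters where the limit of the standard decoder is positive on $K$, denote its log-ratios by $\xi^\infty(p)$. Then $p\mapsto(p,\xi^\infty(p))$ is a continuous injection into $\mathcal M$.

If $\xi^\infty(p(s))=\xi(s)$, invariance of domain shows that the graph of $\xi^\infty$ contains a neighborhood of $(p(s),\xi(s))$ in $\mathcal M$. The set of such $s$ is therefore open in $[0,1]$. It is closed by continuity and contains 0, so it is all of $[0,1]$.

Consequently, near each point of the curve, $\mathcal M$ has at most one point over each $p$. This contradicts (∗) at an accumulation point of $s_\delta$ as $\delta\to0$. ∎

### 3.4 Necessity for Convergence on Covers

We first show how to isolate a given graph inside a cover. The completion of an immersion to a finite cover is a standard construction [14].

**Lemma 5:** Let $S\to G$ be an immersion of a finite graph in which every check node has the same degree as its image. Assume that $G$ has no rigid cycle, or that no variable node of $S$ lacks an edge to a check of degree two that its image has. Then $S$ lies in a finite cover of $G$ with the following property. If the likelihoods outside $S$ are uniform, then all messages of the standard decoder entering $S$ from outside are uniform at all times.

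(proof) When a variable node lacks an edge to a check $\mu$, we may *extend* it by attaching a new copy of $\mu$, together with new copies of the other neighbors of $\mu$.

First perform extensions with $|I_\mu|=2$ for as long as possible. This process terminates, because either none is possible or the checks of degree two span a forest in $G$. The result $S'$ consists of $S$ with trees attached. Next perform all remaining extensions at variable nodes of $S'$; these have $|I_\mu|\ge3$. Finally, add isolated nodes so that all fibers have equal size, and complete the partial matching over each edge of $G$ to a perfect matching. This gives a finite cover.

A variable node outside $S'$ has no neighbor in $S'$. A check outside $S'$ has at least two neighbors outside $S'$. Since one uniform input makes a check output uniform, induction shows that all messages sent by nodes outside $S'$ are uniform. The messages toward $S$ in the attached trees are then uniform too. ∎

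The linear recursion in the next proof is the one studied in [6].

**Lemma 6:** If $G$ has a rigid cycle, then the last assertion of Theorem 2 holds and (d) fails.

(proof) In the subgraph spanned by the checks of degree two, take a component $Q$ containing a cycle. Let $S$ be the double cover of $Q$ with variable nodes $(i,+)$ and $(i,-)$, in which every check joins opposite signs. Lemma 5 applies to $S$.

Give $(i,\pm)$ the symmetric likelihood with log-ratio $\pm1$ if $i$ lies in the core of $Q$. Use uniform likelihoods elsewhere. Let $B$ be the matrix (2) of the core of $Q$. The messages into the nodes $(i,\mp)$ along this core have log-ratios $\pm y(t)$, where

$$
y(0)=0,\qquad y(t+1)=\mathbf 1-By(t),\qquad\text{so that}\qquad y(t)=\sum_{s<t}(-B)^s\mathbf 1.
$$

Since $B\mathbf 1\ge\mathbf 1$, the vectors $B^s\mathbf 1$ are nondecreasing in $s$. Hence $y(t)\le0$ for even $t$, and $y(t)\ge\mathbf 1$ for odd $t$. The messages therefore do not converge. At a core node $(i,+)$, the belief has log-ratio at least 1 for even $t$ and at most $-1$ for odd $t$, so the decision alternates between nonzero and zero. ∎

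**Lemma 7:** If $G$ has no rigid cycle and (e) fails, then the last assertion of Theorem 2 holds and (d) fails.

(proof) *Step 1: Removing the coefficients.* Take the cover with nodes $(i,g)$ and $(\mu,g)$, $g\in\mathbb F_q^*$, in which $(i,g)$ is joined to $(\mu,gh_{\mu i})$. Relabel the symbol $x$ at $(i,g)$ as $x/g$. Every check then requires that its symbols sum to zero. This cover still satisfies the hypotheses, so we may assume that all nonzero entries of $H$ equal 1.

*Step 2: An immersed graph.* Choose a node $v$ of degree at least three in $K$, which is a variable node if $q=2$. Let $e_1,e_2,e_3$ be distinct edges of $K$ at $v$.

Consider non-backtracking walks in the component of $K$ containing $v$. Any two of $e_1,e_2,e_3$, directed away from $v$, have a common predecessor, so all three lie in one cyclic class. Directed toward $v$, they also lie in one class. By Proposition 1, there are three non-backtracking walks of a common length $2L\ge8$, the $k$-th of which leaves $v$ by $e_k$ and returns by $e_k$.

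These walks define an immersion of a graph $\Theta$ consisting of two nodes $v',v''$ joined by three paths of length $2L$. Add variable leaves to give each check its full degree, and call the result $S$. By Lemma 5, it suffices to find oscillation on $S$.

The graph $S$ has a codeword $a$ that is zero on the leaves and nonzero at every variable node of $\Theta$. If $v$ is a variable node, put $a_{v'}=1$ and alternate signs along the paths. If $v$ is a check, then $q\ge3$. In that case, start the paths with three nonzero symbols of sum zero, and alternate signs.

On each path, put $\lambda_i=1$ at the interior variable node nearest $v'$, and $\lambda_i=-1$ at the one nearest $v''$. Put $\lambda_i=0$ at the other variable nodes of $\Theta$. For $\varepsilon\in[0,1]$, set $w_i(0)=1$ everywhere and $w_i(a_i)=2^{\lambda_i}$ on $\Theta$. Set all other likelihood values equal to $\varepsilon$.

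*Step 3: The case $\varepsilon=0$.* Call the three check-to-variable messages at the same position on the three paths a *front*. The leaves send constant messages. Hence each front advances by one position per iteration, independently of the other fronts. It is reflected at $v'$ and $v''$, and returns after $2L$ iterations.

For $\varepsilon=0$, the leaves send $\delta_0$, and a variable node $i$ of $\Theta$ sends messages supported on $\{0,a_i\}$. Put $\ell=\log_2(m(a_i)/m(0))$. An interior check preserves $\ell$, and an interior variable node adds $\lambda_i$.

At $v'$ and $v''$, each outgoing $\ell$ is the sum of the other two incoming values. This is clear for a variable node. For a check, it holds because no nonempty proper subset of the three nonzero symbols has sum zero.

Consider a front leaving a check that lies between the nodes with $\lambda_i=1$ and $\lambda_i=-1$. Each path has at least two such checks, since $L\ge4$. A round trip changes a common value $\ell$ into $4\ell-3$ if the front heads toward $v''$, and into $4\ell+3$ if it heads toward $v'$. Starting from $\ell=0$, the front thus approaches the codeword $c=0$ in the first case and $c=a$ in the second.

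*Step 4: Positive likelihoods.* Fix one of these fronts. Let $D_\delta$ be the compact set of triples of messages at its starting position that each give mass at least $1-\delta$ to the symbol of $c$. The codeword $c$ has positive likelihood, so no normalizing constant vanishes on a trip starting from $D_\delta$ or from uniform messages. All messages of such a trip are therefore jointly continuous in $\varepsilon$ and the starting triple.

For $\varepsilon=0$, a round trip maps $D_\delta$ into $D_{O(\delta^4)}$, and every intermediate message gives mass $1-O(\delta)$ to $c$. Fix $\delta$ so small that the image lies in $D_{\delta/2}$ and these masses exceed $0.95$. The front reaches $D_{\delta/2}$ after finitely many trips.

By continuity and compactness, the following holds for all small $\varepsilon>0$. The front reaches $D_\delta$, returns to $D_\delta$ after every later trip, and from then on always gives mass at least $0.9$ to $c$. Choose one $\varepsilon>0$ that works for all the fronts considered. Fronts with $c=0$ and with $c=a$ pass every position infinitely often, so (d) fails.

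If $v''$ is a variable node, its belief is formed from one front. If $v''$ is a check, the belief at a neighbor in $\Theta$ is formed from two consecutive fronts, and both values of $c$ occur on two consecutive fronts. When the messages involved favor $c$, every other symbol has belief at most $2/81$ times that of $c_i$. Hence the decision at this node takes each of the values $0$ and $a_i$ infinitely often. ∎

This completes the proof of Theorem 2.

## 4. Applications of Theorem 2

### 4.1 An Exact Spectral Condition

Let $\tilde A$ be obtained from $A_K$ by dividing row $\mu\to i$ by $k_\mu-1$. Put $\rho(\tilde A)=0$ if $K$ is empty.

**Corollary 1:** If $G$ has a cycle, then $1\le\rho(\tilde A)\le\rho(A)$. If $G$ has no rigid cycle, then each of (a)–(d) is equivalent to

$$
\rho(\tilde A)\le1\quad\text{when }q=2,\qquad\qquad\rho(A)\le1\quad\text{when }q\ge3.
$$

(proof) Every closed walk of the matrix $A$ lies in $K$, so $\rho(A)=\rho(A_K)\ge\rho(\tilde A)$. Row $\mu\to i$ of $A_K$ has sum $\sum_{j\ne i}(d_j-1)$, and the same row of $\tilde A$ has the average of these terms as its sum. All these row sums are at least 1.

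Each component of $K$ gives a permutation block or an irreducible block. Thus each spectral radius is at most 1 exactly when all the corresponding row sums equal 1. For $\tilde A$ this means that all $d_i=2$. For $A_K$ it means that all $d_i=2$ and all $k_\mu=2$. ∎

The first assertion contains the main theorem of [2]. The second shows how the condition $\rho(A)<1$ must be changed to become necessary and sufficient.

### 4.2 LDPC Codes

**Corollary 2:** Suppose that all column weights of $H$ are at least two and all row weights are at least three. Then each of (a)–(d) holds if and only if $q=2$ and all column weights equal two.

(proof) Here $K=G$, and there is no rigid cycle. ∎

For example, the binary cycle code of the complete graph on $n\ge4$ vertices satisfies (a)–(d), although $\rho(A)=n-2$. Over every larger field, the same Tanner graph satisfies none of them, whatever its nonzero coefficients are.

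Finally, in the binary case the dependence on the initial messages is not confined to exceptional channel outputs.

**Corollary 3:** Let $q=2$, and suppose that $G$ has no rigid cycle and that some $d_i\ge3$. Then convergence irrespective of the initial messages fails on a nonempty open set of likelihoods. In particular, it fails with positive probability on the binary-input Gaussian channel.

(proof) Work in a component with some $d_i\ge3$. For $q=2$ all likelihoods are symmetric. So the update on $K$ has the form (3), with $\lambda_i$ and $\theta_\mu$ continuous in $w$.

At the fixed point $\xi(s_1)$ of Lemma 4, the matrix $I-J$ is invertible and $\rho(J)>1$. Moreover, all $\theta_\mu$ are positive and all check inputs have ratio less than 1. By the implicit function theorem, every nearby $w$ has a fixed point $\xi$ with the same properties.

The update $F$ is then order-preserving on $\{\xi':\xi'\le\xi\}$. If $u>0$ is the Perron vector of the Jacobian at $\xi$, then $F(\xi-\delta u)\le\xi-\delta u$ for small $\delta>0$. The orbit of $\xi-\delta u$ thus stays below its starting point and cannot converge to $\xi$.

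On the Gaussian channel, the log-likelihood ratios have an everywhere positive joint density, which gives the last assertion. ∎

## 5. Conclusion

For parity check matrices with row weights at least two, we have determined when parallel sum-product decoding converges for all positive likelihoods, irrespective of the positive initial messages. The answer depends only on the Tanner graph and on whether the field is binary. The same condition characterizes uniqueness of positive fixed points, existence of a continuous limit for the standard decoder, and convergence of the standard decoder on all finite covers.

We have not determined whether (d) remains equivalent to the other conditions when it is required only on $G$ itself. We have also not treated likelihoods restricted to the outputs of a fixed discrete channel.
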